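# Quantum Data Fitting Lower Bounds for Additive Data Structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantum data fitting algorithm of Li, Wang, Luo and Feng has a running time that grows as $\sqrt N$ on non-sparse $N\times N$ matrices. Its authors trace this factor to the binary tree data structure and ask whether logarithmic time is possible. We show that one property of the tree already forces the factor: every cell is a sum of contributions of single entries. Any data structure of quasi-polynomial size with this property needs $\tilde\Omega(\sqrt N)$ quantum queries, at constant precision and logarithmic condition number. If the cells may add up arbitrary functions of batches of $b$ samples, Quantum Singular Value Estimation has query complexity $\tilde\Theta(\sqrt{N/b})$. Finally, data fitting needs $\tilde\Omega(N^{1/3})$ queries to any such memory whose cells, additive or not, process insertions and deletions of samples without reading one another.

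## I. Introduction

Quantum algorithms for machine learning can run in less time than it takes to read their input, provided that the input has been stored suitably. For sparse matrices a list of the nonzero entries is enough, as the linear system algorithm of Harrow, Hassidim and Lloyd (HHL) shows [1]. For non-sparse matrices the standard choice is the binary tree of Kerenidis and Prakash [2]. It is cheap to maintain while data arrive, and it supports Quantum Singular Value Estimation (QSVE), on which the dense version of HHL is built [3].

Our subject is Quantum Data Fitting (QDF) [4], the task of preparing a state proportional to the solution of a least squares problem. Li, Wang, Luo and Feng [5] solve its regularized version in time $\tilde O(\kappa^2\sqrt N/\epsilon)$, where $\kappa$ is the condition number and $\epsilon$ the precision. Block-encoding methods improve the dependence on $\kappa$ and $\epsilon$ [6], but keep the factor $\sqrt N$. Ref. [5] attributes this factor to the tree and leaves open whether the dependence on $N$ can be logarithmic.

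The answer depends on what may be stored. The recent unitary synthesis algorithms [7, 8], applied to a unitary dilation of the matrix, give a polylogarithmic dependence. They use a table of quasi-polynomial size, computed from nested Schur complements of the whole matrix. A node of the tree, in contrast, is a running sum, so data can be inserted, deleted or merged one cell at a time. We call data structures of this kind *additive*. They include the $\ell_p$ variants of the tree, all linear sketches, and the matrix written in any fixed family of bases.

We prove that the tree is optimal in this class. Let $\log K$ be the address length plus the word length of the memory. Our bounds are unconditional, and remain polynomial in $N$ even when $K=2^{N^{0.1}}$.

1. If the cells are sums of functions of single entries, QDF needs $\tilde\Omega(\sqrt{N/\log K})$ queries (Theorem 5).
2. If they are sums of functions of batches of $b$ samples, QSVE needs $\tilde\Omega(\sqrt{N/(b\log K)})$ queries. This is attained with $\log K=\mathrm{polylog}(N)$ (Theorem 2).
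3. If each cell is any finite automaton that reads insertions and deletions, QDF needs $\tilde\Omega(N^{1/3}/\log K)$ queries (Theorem 6).

The first of these is our main result.

*Related Works.* The closest lower bound is due to Chakrabarti, Herman, Kim and Ozgul [9]. They prove that dense linear systems and ridge regression need $\Omega(\sqrt N)$ quantum queries to entries, norms, and row and column states. Their reduction hides one modified row, which a single extra cell holding an index-weighted sum would reveal. The bounds for sparse systems [10, 11] and Rosenthal's bound for column preparation oracles [12] also fix the oracle in advance. Lombardi, Ma and Wright [13] allow an arbitrary table, but only one query. We allow many queries to a table in which every cell may depend on all the data.

We borrow several ideas. We purify the input and view it in the Fourier basis, as in Zhandry's compressed oracles [14], and we condition on its parts one at a time, as Brandão and Harrow do [15]. Theorem 2 modifies Ambainis's adversary method [16]. Theorem 6 combines the averaging idea that reduces turnstile algorithms to linear sketches [17] with a polynomial approximation in the style of Razborov [18]. The new step is to estimate the phase accumulated on each item from the purifications of the *other* items. One query can change all these phases, but the total squared error with which the estimates follow is only $O(\log K)$.

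## II. Regularized Least Squares Fitting and Additive Data Structures

A *sample* is a row of a real matrix $F$ together with its response, an entry of $y$. For a hyper-parameter $\gamma\ge0$, the minimizer of $\|Fw-y\|^2+\gamma\|w\|^2$ is

$$w^*=(F^\dagger F+\gamma I)^{-1}F^\dagger y. \tag{1}$$

We write $\|F\|$ for the spectral norm and $|x\rangle$ for the normalization of a vector $x$. The algorithm of [5] draws $\gamma$ at random from $[\|F\|^2/\kappa^2,\|F\|^2]$. The following definition covers both random and prescribed values. An algorithm *solves QDF with precision $\epsilon$ and $\gamma\le\Gamma$* if it announces success with probability at least $1/2$, and its output is then within trace distance $\epsilon$ of a mixture of states $|w^*\rangle$ with $\gamma\in[0,\Gamma]$.

A data structure has $S$ cells, each taking at most $W$ values, and we put $K=SW\ge2$. If cell $a$ holds $M_a$, a query is the map $|a,g\rangle\mapsto|a,g+M_a\rangle$. We count only the number $T$ of queries. Other gates and workspace are free.

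Divide the data into items $x_1,\dots,x_k$, each with a finite range. The data structure is **additive** if

$$M_a=\sum_{i=1}^k\phi_{a,i}(x_i)$$

in an abelian group of order at most $W$, where the functions $\phi_{a,i}$ are arbitrary. It is *entry-additive* if the items are single entries, and *$b$-additive* if they are fixed batches of $b$ samples. The binary tree is entry-additive, because its nodes are sums of squares. So is the tree for the Hermitian dilation of $F$ shifted by a known multiple of $I$, as in [5]. The functions $\phi_{a,i}$ may also be random, since our proofs use fixed input distributions.

After a Fourier transform on $g$, a query to an additive data structure becomes

$$|c\rangle\mapsto\prod_{i=1}^k\chi_{c,i}(x_i)\,|c\rangle,\qquad c\in[K]. \tag{2}$$

All values $\chi_{c,i}(x)$ lie in the group $\mathbb U$ of $Q$-th roots of unity, for some $Q\ge3$. Absorbing a known phase into the algorithm, we may set $\chi_{c,i}=1$ on one chosen value of each item.

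We use two facts about an $m\times n$ matrix $E$, $m\ge n$, whose entries are independent, have mean zero and are bounded by 3 [19, Theorems 4.4.5 and 4.6.1]. For an absolute constant $c_1$, each holds with probability at least $1-2e^{-n}$.

- **(R1)** $\|E\|\le c_1\sqrt m$.
- **(R2)** If the entries have variance 1, all singular values of $E$ are within $c_1\sqrt n$ of $\sqrt m$.

We also need a standard martingale estimate. It says that a short label cannot improve many successive predictions.

**Lemma 1.** *Let $C\in[K]$ and $Y_1,\dots,Y_k$ be random variables with finite ranges. Let $p_i$ be the law of $Y_i$ given $Y_{<i}$, and $p_i^C$ its law given $(Y_{<i},C)$. Put $h_i^2=\frac12\|\sqrt{p_i}-\sqrt{p_i^C}\|_2^2$. Then*

$$\mathbb E\exp\Big(\sum_ih_i^2\Big)\le\sqrt K,\qquad\text{and hence}\qquad \mathbb E\sum_ih_i^2\le\tfrac12\ln K.$$

*Proof.* Condition on $C=c$. Given $Y_{<i}$, the ratio $\sqrt{p_i(Y_i)/p_i^c(Y_i)}$ has mean $1-h_i^2$. Therefore

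$$\mathbb E\left[\sqrt{\frac{\Pr(Y)}{\Pr(Y\mid c)}}\;\prod_i\frac1{1-h_i^2}\;\middle|\;C=c\right]=1.$$

The square root is at least $\sqrt{\Pr(c)}$, and the product is at least $\exp(\sum_ih_i^2)$. Thus $\mathbb E\exp(\sum_ih_i^2)\le\sum_c\sqrt{\Pr(c)}\le\sqrt K$. Jensen's inequality gives the second claim. ∎

## III. Quantum Singular Value Estimation

Let $v_j$ be the right singular vectors of $F$, with singular values $\sigma_j$. We ask less of QSVE than [2] provides. Given one copy of $\sum_j\beta_j|v_j\rangle$, an ideal procedure picks $j$ with probability $|\beta_j|^2$ and returns $\sigma_j$ up to error $1/4$. We only require a classical output whose law is within total variation distance $0.03$ of that of an ideal procedure.

**Theorem 2.** *There is a constant $c_0>0$ such that the following holds for $1\le b\le c_0N/2$ and QSVE on $N\times N$ matrices with $\|F\|\le2$.*

*(a) Every $b$-additive data structure requires*
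$$T=\Omega\left(\sqrt{\frac{N}{b\,\log K\,\log N}}\right).$$

*(b) Some $b$-additive data structure with $\log K=O(\log^3N)$ achieves $T=O(\sqrt{N/b}\,\log N)$.*

*Proof.* For (a), we show that QSVE decides whether its input state is one of the samples, and that no additive table helps much with this.

*The instances.* Let $k=\lfloor c_0N/b\rfloor$, and let $\mathcal X$ be the set of $b\times N$ matrices with entries $\pm N^{-1/2}$. Each of the first $k$ batches is independently zero with probability $1/2$, and uniform in $\mathcal X$ otherwise. The remaining rows are zero.

For $i\in[k]$ and $x\in\mathcal X$, define two runs whose input state is the first row $u$ of $x$. In run $(i,x,0)$ batch $i$ is set to zero, and in run $(i,x,1)$ it is set to $x$. Take $i$ and $x$ uniform. For small $c_0\le0.01$, (R2) puts all nonzero singular values in $[0.9,1.1]$ with probability $1-o(1)$. In run 1, $u$ lies in the row space. In run 0, its expected squared projection on the row space is at most $c_0$. Comparing the estimate with $1/2$ therefore identifies each kind of run with error at most $0.05$.

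*Purification.* Normalize (2) by $\chi_{c,j}(0)=1$. Give batch $j$ a register with basis labels $Y_j\in\mathbb U^{\mathcal X}$, and view its states as functions on $\mathbb U^{\mathcal X}$ with the uniform measure. Let a query with label $c$ multiply $Y_j(x)$ by $\chi_{c,j}(x)$ for all $j$ and $x$. The orthonormal functions $1$ and $\overline{Y_j(x)}$ are eigenvectors with eigenvalues $1$ and $\chi_{c,j}(x)$. A random batch is thus simulated exactly by the initial state

$$f_0=\frac1{\sqrt2}\Big(1+|\mathcal X|^{-1/2}\sum_x\overline{Y_j(x)}\Big).$$

Let $\Psi_t^{i,x,0}$ and $\Psi_t^{i,x,1}$ be the states of the two runs after $t$ queries, with all batches $j\ne i$ purified.

We also use a *reference run*, in which all $k$ batches are purified and the input is maximally mixed. From the law of $Y$ after $t$ queries of that run, define

$$\theta_i^t(x;Y_{<i})=2\sqrt{|\mathcal X|}\;\mathbb E[Y_i(x)\mid Y_{<i}],$$

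with value zero outside the support. Expanding $|f_0|^2$ shows that $\theta_i^0=1$. Let $z_i^t$ be the point of the unit disk nearest to $\theta_i^t$. It acts as a diagonal operator on the registers $Y_{<i}$. Our progress measure is

$$\Phi_t=\mathbb E_{i,x}\big\langle z_i^t\Psi_t^{i,x,0},\,\Psi_t^{i,x,1}\big\rangle .$$

We have $\Phi_0=1$. The operator $z_i^t$ is a contraction that commutes with the algorithm's own gates and with its final measurement. Hence only queries change $\Phi_t$, and Cauchy–Schwarz on each of the two outcomes gives $|\Phi_T|\le2\sqrt{0.05}<1/2$.

*One query.* The query in run 1 equals the query in run 0 times $\chi_{c,i}(x)$. Writing $\Psi^{i,x,0}$ for the state just before query $t+1$, we get

$$|\Phi_{t+1}-\Phi_t|^2\le\mathbb E_{i,x}\|\Delta_i\Psi^{i,x,0}\|^2, \tag{3}$$

where

$$\Delta_i=\overline{\chi_{c,i}(x)}\;z_i^{t+1}(x;\chi_cY_{<i})-z_i^t(x;Y_{<i}).$$

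In the reference run, let $C$ be the query label. Apply Lemma 1 to the law of $(C,Y)$ just before the query, obtaining $h_i$, and just after it, obtaining $h_i'$. Both are functions of $(c,Y_{<i})$. We claim that

$$\mathbb E_x|\Delta_i|^2\le128\,(h_i^2+h_i'^2). \tag{4}$$

Every unit vector $f$ in the span of $1$ and the $\overline{Y_i(x)}$ satisfies $\int|f|^4\le2$. The laws $p_i$ and $p_i^C$ are mixtures of densities $|f|^2$ of this kind. So if $g=\sum_x\alpha_xY_i(x)$ with $\|\alpha\|=1$, then $|g|^2$ has mean at most 2 under both laws. By Cauchy–Schwarz,

$$\Big|\sum g\,(p_i-p_i^C)\Big|^2\le2h_i^2\sum|g|^2\Big(\sqrt{p_i}+\sqrt{p_i^C}\Big)^2\le16h_i^2 .$$

Maximizing over $\alpha$ shows that conditioning on $C$ changes $\theta_i^t$ by at most $8h_i$, in root mean square over $x$. Likewise it changes $\theta_i^{t+1}$ by at most $8h_i'$. Given $C=c$, the query is a known rotation of $Y$, so the two conditioned versions differ exactly by the factor $\chi_{c,i}(x)$. Projection onto the disk is 1-Lipschitz and commutes with rotations, and (4) follows.

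It remains to pass from the reference run to run $(i,x,0)$. There, an outcome $o=(c,Y_{<i})$ has probability $u^\top M_ou$, where $M_o$ is real, positive semidefinite and independent of $x$. In the reference run, batch $i$ is zero with probability $1/2$, so $o$ has probability at least $\operatorname{tr}M_o/(2N)$.

The ratio $R=Nu^\top M_ou/\operatorname{tr}M_o$ is a convex combination of squares of normalized sums of random signs. Thus $\mathbb E_xe^{R/4}\le\sqrt2$, which gives $\mathbb E_x(R-4\ln N)_+\le6/N$. Since $|\Delta_i|\le2$,

$$\mathbb E_x\big[R|\Delta_i|^2\big]\le512\ln N\,(h_i^2+h_i'^2)+24/N .$$

Sum over $o$ with weights $\operatorname{tr}M_o/N$, average over $i$, and use Lemma 1. The right side of (3) is then at most $1024\ln N\ln K/k+48/N$. As $\Phi_t$ must move by $1/2$ in total, (a) follows.

*Part (b).* Berry, Rawat, Simon and Low [8] give a fixed circuit that implements any $n$-qubit unitary to diamond error $\delta$. It uses $O(n^2\log(n/\delta))$ qubits and $O(n)$ queries to a Boolean function that depends on the unitary. Take $\delta=N^{-4}$. For each of the $k'=\lceil N/b\rceil$ batches $F_i$, store in separate cells the function for a unitary dilation of $F_i/2$. This table is $b$-additive.

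Run the circuit on a uniform superposition of $i$. Up to error $O(\sqrt\delta)$, this block-encodes

$$A=\frac1{2\sqrt{k'}}\sum_i|i\rangle|g_i\rangle\otimes F_i$$

for some workspace states $|g_i\rangle$. We have $A^\dagger A=F^\dagger F/(4k')$. Phase estimation on the product of the two associated reflections [2] therefore performs QSVE with $O(\sqrt{k'})$ runs. ∎

In the same way, a block-encoding of $F/\alpha$ gives QSVE with $O(\alpha)$ uses. So for $b=1$ and quasi-polynomial $K$, the normalization of a block-encoding times its query cost is $\tilde\Omega(\sqrt N)$.

## IV. Quantum Data Fitting Lower Bound

Theorem 2 relies on the input being a single unknown state. In QDF the vector $y$ is classical, and the table may even contain $F^\dagger y$. We therefore take a different route. We first reduce additive queries to a much weaker kind of query, and then build a matrix that carries $y$ through a chain of hidden vectors.

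A *soft query of strength $\tau$* to $s\in\{\pm1\}^k$ is a unitary

$$\exp\Big(\mathrm i\sum_rs_rZ_r\Big),\qquad\sum_rZ_r^2\preceq\tau^2I,$$

where the $Z_r$ are commuting Hermitian operators that do not depend on $s$. They may change from one query to the next.

**Lemma 3.** *Let $s\in\{\pm1\}^k$ have any distribution, and let $0<\beta\le1/4$ and $0<\delta<1$. Given $s$, let $x_1,\dots,x_k$ be independent signs with means $\beta s_r$. An algorithm with $T$ queries to an additive data structure for $x$ can be simulated with $T$ soft queries to $s$ of strength*

$$\tau=O\Big(\beta\sqrt{\log(KT/\delta)}\Big).$$

*Precisely, for any projectors $\Pi_s$ on the output, the square roots of the overall probabilities of observing $\Pi_s$ in the two algorithms differ by at most $\delta$.*

*Proof.* A random half of the items will carry no signal. We use them to estimate the phases accumulated on the other half.

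*Purification.* Normalize (2) by $\chi_{c,r}(1)=1$, and write $\omega_{c,r}=\chi_{c,r}(-1)$. Give item $r$ a register $Y_r\in\mathbb U\cup\{0\}$ and a qubit. On label $c$, let the query $O$ multiply $Y_r$ by $\omega_{c,r}$. If $Y_r=0$, let it also apply $D(\omega_{c,r})$ to the qubit. Here and below,

$$D(\omega)=\begin{pmatrix}1&0\\0&\omega\end{pmatrix},\qquad J(z)=\begin{pmatrix}0&\bar z\\-z&0\end{pmatrix},\qquad D(\omega)^\dagger J(z)D(\omega)=J(\bar\omega z).$$

Start each register in

$$|f\rangle=\frac1{\sqrt2}|0\rangle+\frac1{2\sqrt Q}\sum_{z\in\mathbb U}(1+\bar z)|z\rangle .$$

Start its qubit in $|+\rangle$ and, if $Y_r=0$, rotate it by $\exp(\vartheta s_rJ(1))$, where $\vartheta=\frac12\arcsin2\beta$.

The resulting state is a sum of four orthogonal common eigenvectors of all queries. Two have eigenvalue 1, and the other two have eigenvalue $\omega_{c,r}$. The first two have total weight $\frac14+\frac14(1+2\beta s_r)=\frac12(1+\beta s_r)$. So this purified run reproduces the original algorithm exactly.

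*Moving the dependence on $s$ into the queries.* Using the law of $Y$ after $t$ queries, averaged over $s$, put

$$z_r^t(Y_{<r})=\mathbb E[Y_r\mid Y_{<r}],$$

with value zero outside the support. Let $V_t(s)$ be the unitary, controlled on $Y$, that applies $\exp(4\vartheta s_rJ(z_r^t))$ to each qubit $r$ with $Y_r=0$. Since $z_r^0=1/4$, the initial state is $V_0(s)(|f\rangle|+\rangle)^{\otimes k}$.

The $V_t$ commute with the algorithm's own gates, and $V_T$ does not affect the output. We may therefore start from $(|f\rangle|+\rangle)^{\otimes k}$, which does not depend on $s$, and replace query $t+1$ by $V_{t+1}^\dagger OV_t=O\,R(s)$. Controlled on $(c,Y)$, the operator $R(s)$ applies

$$R_r(s_r)=\exp\big(-4\vartheta s_rJ(z_r^t+\Delta_r)\big)\exp\big(4\vartheta s_rJ(z_r^t)\big)$$

to each qubit with $Y_r=0$, and $R_r=I$ to the others. Here

$$\Delta_r=\bar\omega_{c,r}\,z_r^{t+1}(\omega_cY_{<r})-z_r^t(Y_{<r}).$$

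Because $J$ is anti-Hermitian, $\|R_r(\pm1)-I\|\le4\vartheta|\Delta_r|$. Define $Z_r$ by $R_r(-1)^\dagger R_r(1)=e^{2\mathrm iZ_r}$, using the principal logarithm. Then

$$R_r(s_r)=R_r(1)e^{-\mathrm iZ_r}\,e^{\mathrm is_rZ_r},\qquad\|Z_r\|\le2\pi\vartheta|\Delta_r| .$$

The $Z_r$ are controlled on $(c,Y)$ and act on different qubits, so they commute. Each query has thus become a soft query followed by a fixed unitary.

*The strength.* Apply Lemma 1 to $(C,Y)$ just before and just after the query, obtaining $h_r$ and $h_r'$. Since $|Y_r|\le1$, conditioning on $C$ changes $z_r^t$ by at most $\|p_r-p_r^C\|_1\le2\sqrt2h_r$. It changes $z_r^{t+1}$ by at most $2\sqrt2h_r'$. The two conditioned versions differ exactly by the factor $\omega_{c,r}$. Hence

$$|\Delta_r|^2\le16(h_r^2+h_r'^2).$$

By Lemma 1 and Markov's inequality,

$$\sum_r|\Delta_r|^2\le32\ln\big(8\sqrt KT^2/\delta^2\big)$$

outside a set of pairs $(c,Y)$ of probability at most $\delta^2/(4T^2)$. Set all $Z_r$ to zero on that set. The queries now have the stated strength.

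The $V_t$ do not alter the law of $(C,Y)$. So each truncation, applied to the untruncated run, changes the state by at most $\delta/T$ in root mean square over $s$. The $T$ errors add up to at most $\delta$. ∎

The next lemma is a bound of Lieb–Robinson type. It shows that soft queries move information along a chain only slowly.

**Lemma 4.** *Let $v_0=(1,\dots,1)$, and let $v_1,\dots,v_\ell$ be independent and uniform in $\{\pm1\}^n$. Put $s_{j,a,b}=v_j(a)v_{j-1}(b)$. Suppose that an algorithm makes $T$ soft queries of strength $\tau$ to $s$, with $\lambda:=4T\tau\le1/2$. For $1\le j\le\ell$, the probability that its output is found in the state $|j,v_j\rangle$ is at most*

$$\big(\lambda+\sqrt n\,\lambda^j+n^{-1/2}\big)^2 .$$

*Proof.* View the state as a vector-valued function $\Psi(v)$, with $\|\Psi\|^2=\mathbb E_v\|\Psi(v)\|^2$. Let $\partial_{j,a}\Psi(v)=\frac12(\Psi(v)-\Psi(v'))$, where $v'$ is $v$ with $v_j(a)$ flipped. Put

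$$G_j(\Psi)^2=\sum_a\|\partial_{j,a}\Psi\|^2 .$$

These quantities vanish initially, and only queries change them.

We first show that, for $\alpha\in\mathbb R^n$ and $j\ge1$,

$$\|\langle\alpha,v_j\rangle\Psi\|\le\|\alpha\|\big(2G_j(\Psi)+\|\Psi\|\big). \tag{5}$$

Multiplication by $\langle\alpha,v_j\rangle$ equals $A+A^\dagger$, where $A=\sum_b\alpha_bv_j(b)\partial_{j,b}$. Cauchy–Schwarz gives $\|A\Psi\|\le\|\alpha\|G_j$. Moreover,

$$[A,A^\dagger]=\sum_b\alpha_b^2(1-2\partial_{j,b})\preceq\|\alpha\|^2,$$

so $\|A^\dagger\Psi\|\le\|A\Psi\|+\|\alpha\|\|\Psi\|$. This proves (5).

For a soft query $U(v)$, we have $\partial_{j,a}(U\Psi)=U(v')\,\partial_{j,a}\Psi+(\partial_{j,a}U)\Psi$. Since the $Z$'s commute, $\partial_{j,a}U$ is a unitary times $\sin L_{j,a}$, where

$$L_{j,a}=\sum_bZ_{j,a,b}\,v_{j-1}(b)+\sum_bZ_{j+1,b,a}\,v_{j+1}(b).$$

The second sum is absent when $j=\ell$. A query therefore raises $G_j$ by at most $(\sum_a\|L_{j,a}\Psi\|^2)^{1/2}$.

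Split $\Psi$ along the joint eigenspaces of the $Z$'s, which do not depend on $v$. On each of them the $Z$'s are numbers whose squares add up to at most $\tau^2$. Apply (5) to both sums on each eigenspace, and combine the results by Minkowski's inequality. This gives

$$G_j(U\Psi)\le G_j(\Psi)+2\tau\big(G_{j-1}(\Psi)+G_{j+1}(\Psi)+1\big).$$

Here $G_{\ell+1}=0$, and we may take $G_0=\sqrt n$ because $|\langle\alpha,v_0\rangle|\le\sqrt n\|\alpha\|$.

Induction on the number of queries now yields $G_j\le\lambda+\sqrt n\lambda^j$. Indeed, if this holds at all earlier times, then

$$G_j\le\frac\lambda2\Big(2\lambda+\sqrt n\,\lambda^{j-1}(1+\lambda^2)+1\Big)\le\lambda+\sqrt n\,\lambda^j .$$

Finally, the Poincaré inequality on the cube gives $\|\Psi-\mathbb E_{v_j}\Psi\|\le G_j$. The function $\mathbb E_{v_j}\Psi$ does not depend on $v_j$, so its projection on $|j,v_j\rangle$ has norm at most $n^{-1/2}$. ∎

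Together, the two lemmas give our main result.

**Theorem 5.** *Let an algorithm make $T$ queries to an entry-additive data structure for an $N\times N$ matrix $F$. The following bounds hold even for a fixed $y$ that is known in advance.*

*(a) Suppose that it solves QDF with precision $e^{-4}/8$ and $\gamma\le\|F\|^2/\kappa^2$ whenever $\kappa\le4\log_2N$. Then*
$$T=\Omega\left(\frac{\sqrt N}{\log^3N\,\sqrt{\log(KN)}}\right).$$

*(b) For every $\eta>0$ there are constants $\kappa_0$ and $\epsilon>0$ with the following property. If it solves QDF with precision $\epsilon$ and $\gamma\le\|F\|^2$ whenever $\kappa\le\kappa_0$, then*
$$T=\Omega\left(\frac{N^{1/2-\eta}}{\sqrt{\log(KN)}}\right).$$

*Proof.* We first analyze the solution of a hard instance and then count queries.

For (a), take $\ell=\lceil\log_2N\rceil$ and $\Gamma=4/(\ell+1)^2$. For (b), take $\ell=\lceil1/\eta\rceil+1$ and $\Gamma=5$. In both cases $\rho=e^{-(\ell+1)\sqrt\Gamma}$ does not depend on $N$, and we put $\epsilon=\rho^2/8$. After padding with an identity block, we may assume that $N=(\ell+1)n$. We may also assume that $T\le N$.

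*The instance.* Put

$$\nu=\frac{\rho}{240(\ell+1)^2},\qquad\beta=\frac{c_1}{\nu\sqrt n}=o(1).$$

Draw $v$ as in Lemma 4. Given $v$, let $X_1,\dots,X_\ell$ be $n\times n$ matrices of independent signs with $\mathbb EX_j=\beta v_jv_{j-1}^\top$. Define

$$F=I-\frac1{\beta n}\sum_{j=1}^\ell|j\rangle\langle j-1|\otimes X_j,\qquad y=|0,v_0\rangle .$$

By (R1), with probability $1-o(1)$ we have $\|F-F_0\|\le\nu$, where

$$F_0=I-\sum_{j=1}^\ell|j,v_j\rangle\langle j-1,v_{j-1}| .$$

Assume this event. Clearly $\|F_0\|\le2$, and the finite geometric series gives $\|F_0^{-1}\|\le\ell+1$. Applying $F_0^{-1}$ to $\sum_j|j,v_j\rangle$ gives $\|F_0^{-1}\|\ge(\ell+1)/\sqrt3$. Consequently

$$\kappa\le3(\ell+1),\qquad\|F\|^2\le5,\qquad\|F\|/\kappa\le2/(\ell+1).$$

The algorithm therefore solves this instance with $\gamma\le\Gamma$, where in (b) we set $\kappa_0=3(\ell+1)$.

*The solution.* For $F_0$, the solution is $w^0=\sum_jw_j|j,v_j\rangle$. Its normal equations read $(2+\gamma)w_j=w_{j-1}+w_{j+1}$, with $w_{-1}=1$ and $w_{\ell+1}=w_\ell$. Hence

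$$w_j=\frac{\cosh\big(\theta(\ell+\frac12-j)\big)}{\cosh\big(\theta(\ell+\frac32)\big)},\qquad2\cosh\theta=2+\gamma .$$

As $0\le\theta\le\sqrt\Gamma$, we have $\rho\le w_j\le1$.

By (1),

$$w^*-w^0=(F^\dagger F+\gamma I)^{-1}\big[(F-F_0)^\dagger y-(F^\dagger F-F_0^\dagger F_0)w^0\big].$$

The inverse has norm at most $4(\ell+1)^2$, and the bracket has norm at most $6\nu\sqrt{\ell+1}$. Thus $\|w^*-w^0\|\le\rho\sqrt{\ell+1}/10$.

Let $\Pi=\sum_{j\ge\ell/2}|j,v_j\rangle\langle j,v_j|$, which is determined by $s$. For every $\gamma\le\Gamma$,

$$\|\Pi|w^*\rangle\|\ge\frac{\rho/\sqrt2-\rho/10}{1.1}\ge\frac\rho2 .$$

The overall probability $p$ of finding the output in $\Pi$ therefore satisfies

$$p\ge\big(\tfrac12-o(1)\big)\big(\rho^2/4-\epsilon\big)\ge(\rho/5)^2. \tag{6}$$

*The number of queries.* Apply Lemma 3 to the entries of the $X_j$, with $\delta=\rho/20$. This gives soft queries of strength $\tau=O(\beta\sqrt{\log(KN)})$.

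Put $\mu=\rho/(40\sqrt\ell)$, and suppose that $\lambda=4T\tau\le\mu n^{-1/\ell}$. Then $\sqrt n\lambda^j\le\mu$ for all $j\ge\ell/2$, so Lemma 4 gives

$$\sqrt p\le\sqrt\ell\,\big(2\mu+n^{-1/2}\big)+\delta=\rho/10+o(1).$$

This contradicts (6). Hence

$$T>\frac{\mu\,n^{-1/\ell}}{4\tau}=\Omega\left(\frac{n^{1/2-1/\ell}}{\ell^{5/2}\sqrt{\log(KN)}}\right).$$

Substituting $n=N/(\ell+1)$ and the two choices of $\ell$ proves both parts. ∎

## V. Memoryless Data Structures

We now drop additivity. Samples, each with its row index, come from a finite universe $\mathcal U$. They are inserted and deleted in a stream of any length, and the current data form a multiset. Following Brody and Larsen [20], we call a data structure **memoryless** if the new content of each cell depends only on its old content and on the update. An update may change every cell, and the memory may depend on the order of the updates. The algorithm must be correct whenever the current multiset is a legal instance.

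Every 1-additive data structure is memoryless. This includes one that stores $F^\dagger F$ and $F^\dagger y$.

**Theorem 6.** *Suppose that an algorithm makes $T$ queries to a memoryless data structure and solves QDF, with precision $10^{-3}$ and $\gamma\le\|F\|^2$, for all $O(N)\times N$ matrices with $\kappa\le2$. Then*

$$T\log K=\Omega\big((N/\log^2N)^{1/3}\big).$$

*Proof.* Assume that $4$ divides $N$, and let $m=\Lambda N$ for a large constant $\Lambda$. Put

$$B=4T\ln K+\ln m,\quad q=3B,\quad\beta^{-2}=q\ln m,\quad p=\frac1{100\beta^2N},\quad L=10^7B .$$

Suppose, for a contradiction, that $B^3\ln^2m=o(N)$ along a sequence of $N$. Then

$$pL^2=o(1),\qquad mp^2L^2=o(B). \tag{7}$$

*The instances.* Let $v$ be uniform in $\{\pm1\}^N$. Let $u$ be $v/\sqrt N$ with the first quarter of its signs flipped, so that $\langle u|v\rangle=1/2$. Sample 0 has row $u$ and response 1. For $1\le i\le m$, sample $i$ has row $x_i/\sqrt m$ and response 0.

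Let $\mu_v$ be the law of independent signs with mean vector $\beta v$. Given a parameter $t\in[1,100]$, draw each $x_i$ independently from $\mu_v$ with probability $pt$, and uniformly otherwise.

Let $\mathcal I$ be the set of rows drawn from $\mu_v$, and write the matrix of the $x_i$ as $\beta1_{\mathcal I}v^\top+E$. With probability $1-o(1)$, Chebyshev's inequality gives $|\mathcal I|=(1+o(1))ptm$ and $\|E^\top1_{\mathcal I}\|^2\le2|\mathcal I|N$. Applying (R2) to $E$, after rescaling its rows by factors $1+o(1)$, we obtain

$$\Big\|\frac1m\sum_ix_ix_i^\top-I-\frac t{100}|v\rangle\langle v|\Big\|=O(\Lambda^{-1/2}).$$

Thus $\kappa\le2$ and $\|F\|^2\le4$. By the Sherman–Morrison formula, $|w^*\rangle$ is within $O(\Lambda^{-1/2})$ of the normalization of

$$|u\rangle-\frac{t/100}{2(1+\gamma+t/100)}\,|v\rangle .$$

For all $\gamma\le4$, the weight of this state orthogonal to $u$ is at least $1/192$ when $t=100$, and at most $2\cdot10^{-5}$ when $t=1$.

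Accept if the algorithm announces success and its output is measured to be orthogonal to $u$. For large $\Lambda$, the acceptance probability is at least $0.002$ at $t=100$ and at most $0.0012$ at $t=1$.

*Fourier expansion.* For $X,Y\in\{0,\dots,M-1\}^{\mathcal U}$, insert the multiset $X$ and then delete $Y$, in a fixed order. Expand each query over the address, the content of that cell after the insertions, and its final content. This gives at most $K^2$ terms per query. Each is an indicator of $X$ times an indicator of $Y$ times a fixed contraction. The acceptance probability is therefore a sum of at most $K^{4T}$ products $c(v)a(X)b(Y)$, with all factors bounded by 1.

For $D\in\mathbb Z_M^{\mathcal U}$, let $f_v(D)\in[0,1]$ be its average over uniform $Y$, with $X=Y+D \bmod M$. By Cauchy–Schwarz and Parseval, each function $\mathbb E_Y\,a(Y+D)b(Y)$ has Fourier $\ell_1$ norm at most 1. So, summing over characters $\xi$,

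$$f_v(D)=\sum_\xi c_\xi(v)\,\xi(D),\qquad\sum_\xi\max_v|c_\xi(v)|\le e^B. \tag{8}$$

If $D$ is one of our instances, the stream is legal and ends in $D$, except with probability at most $(m+1)/M$. Let $P(t)=\mathbb Ef_v(D)$ for the instances with parameter $t$. For large $M$,

$$P(100)-P(1)\ge1/2000. \tag{9}$$

*A tangent curve.* We bound $P'(t)$ by passing to data sets with negative multiplicities, on which $f_v$ is still bounded. Fix $t$ and a real $z$ with $|z|\le L$. Keep sample 0, and replace each sample $i\ge1$ independently by

- a sample from $\mu_v$, with probability $p(t+z+z^2)$;
- the formal sum of two uniform samples minus one sample from $\mu_v$, with probability $pz^2$;
- a uniform sample otherwise.

These are valid probabilities by (7). Let $g(z)\in[0,1]$ be the resulting mean of $f_v(D)$.

Fix $\xi$, and let $\chi_i(x)$ be its value on sample $i$ with $x_i=x$. Let $a_i$ and $b_i=b_i(v)$ be the means of $\chi_i$ under the uniform law and under $\mu_v$. Given $v$, the mean of $\xi(D)$ is a phase times $\prod_i\pi_i(z)$, where

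$$\pi_i(z)=a_i+p(t+z)(b_i-a_i)+pz^2r_i,\qquad r_i=b_i+a_i^2\bar b_i-2a_i .$$

In particular, $g$ is a polynomial and $g'(0)=P'(t)$.

Multiplying $\chi_i$ by a constant phase leaves $|\pi_i|$ unchanged, so assume that $a_i=1-d_i\ge0$. Put $d=\sum_id_i$. The hypercontractive inequality [21, Ch. 10] states that $\|\mathbb E_{\mu_v}\varphi\|_{L^q(v)}\le\|\varphi\|_{1+\beta^2(q-1)}$. Here $\beta^2(q-1)\le1/\ln m$, and so

$$\|b_i-a_i\|_q\le\sqrt{2d_i},\qquad\|1-\operatorname{Re}b_i\|_q\le2(d_i/2)^{1/(1+1/\ln m)}=O(d_i+1/m).$$

Since $|r_i|\le2(1-\operatorname{Re}b_i)+4d_i$, also $\|r_i\|_q=O(d_i+1/m)$.

For complex $z$ with $|z|\le3L$, we have $\prod_i|\pi_i(z)|\le e^{-d+\zeta(v)}$, where

$$\zeta(v)=\sum_i\big(4pL|b_i-a_i|+9pL^2|r_i|\big).$$

By (7), uniformly in $\xi$,

$$\|\zeta\|_q\le4pL\sqrt{2md}+O(pL^2)(d+1)=o(d+B).$$

Markov's inequality gives $\zeta\le d+B$ except with probability $e^{-q}$ over $v$.

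*The derivative.* Write $g=g_1+g_2$, where $g_1$ collects the pairs $(\xi,v)$ with $\zeta\le d+B$. By (8), $|g_1|\le e^{2B}$ on the disk $|z|\le3L$. On $[-L,L]$ we have $|\pi_i|\le1$. Hence $|g_2|\le e^{B-q}=e^{-2B}$ there, and $|g_2'(0)|\le2pm\,e^{-2B}=o(1)$.

By Cauchy's estimates, the Taylor polynomial of $g_1$ of degree $\lceil2B\rceil$ is within 1 of $g_1$ on $[-L,L]$. It is therefore bounded by 3 on that interval. Bernstein's inequality gives $|g_1'(0)|\le3\lceil2B\rceil/L\le9\cdot10^{-7}$. So $|P'(t)|\le10^{-6}$ throughout $[1,100]$, contradicting (9). ∎

## VI. Further Discussions and Conclusions

For entry-additive data structures of quasi-polynomial size, Theorem 5 matches the dependence on $N$ of the algorithm in [5] up to logarithmic factors. Part (b) covers the whole range of hyper-parameters used there, so choosing $\gamma$ at random does not lower the exponent. Theorem 6 rules out logarithmic time for the larger class of memoryless data structures. Unitary synthesis reaches polylogarithmic time with tables of the same size, so the obstacle lies in how the cells depend on the data. Theorem 2 measures this for QSVE: a speedup by a factor $r$ over the tree requires preprocessing about $r^2$ samples jointly.

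Some dependence on $K$ is unavoidable. Nehoran, Slote and Yuen [22] apply any unitary matrix with three queries to phases that are linear in its entries. Their queries have length $\tilde O(N)$, which is where Theorems 2 and 5 become trivial.

Two questions remain open. First, we do not know whether the exponent $1/3$ in Theorem 6 can be raised to $1/2$, even for 1-additive data structures. Second, our bounds do not apply when a cell is computed by reading many other cells. In particular, they do not decide whether an unrestricted table of polynomial size allows QDF in polylogarithmic time.
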